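# Limits of the Threshold Structure in Robust Ergodic Control of Jump-Diffusions with Two-Sided Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider long-run average singular control of a jump-diffusion with constant coefficients, when an adversary may distort the drift and the jump intensity, within fixed bounds, as functions of the state. For downward jumps, Azze, D'Auria and Ferrari showed that the worst-case intensity switches at a single threshold. We determine the jump laws to which this structure extends.

One threshold suffices for all drifts and all smooth, strictly convex, superlinear running costs if and only if the jump law is one-sided or has mean zero. For every other law with finite mean, no fixed number of thresholds suffices. If drift ambiguity is present, no fixed number suffices for the quadratic cost either, even within the class of two-point jump laws.

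The resulting error is not bounded by any constant factor. For any positive level of intensity ambiguity and any $n$ and $K$, we construct a system with jumps $\pm1$ in which adversaries with $n$ thresholds generate at most a fraction $1/K$ of the robust value. Reflecting bands tuned against these adversaries cost at least $K$ times the robust optimum in the true worst case. This last construction uses an exponentially growing convex cost and very unequal intervention costs.

**Keywords:** robust control, singular stochastic control, ergodic control, two-sided jumps, intensity ambiguity, least favorable model

**AMS 2020 Subject Classification:** 93E20, 60J76, 49L20

## 1 Introduction

Cash balances and inventories are exposed to shocks in both directions. Withdrawals are interspersed with deposits, and bulk orders with returns. A manager who distrusts the estimated frequency of these shocks can plan against the least favorable frequency. Whether this is practical depends on how complicated the least favorable model is.

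Without ambiguity, the direction of the jumps does not affect the form of the solution. For convex running costs, reflection in a band is optimal for Brownian motion (Harrison and Taksar, 1983; Dai and Yao, 2013), for spectrally negative Lévy processes (Baurdoux and Yamazaki, 2015), and for Lévy processes with jumps of both signs (Mordecki and Oliú, 2024). More complicated policies do arise in dividend and yield maximization; see Azcue and Muler (2005) and Jonsson (2023).

Worst-case models also tend to be simple. Prices of convex claims are monotone in the jump intensity in convexity-preserving models (Ekström and Tysk, 2007), and the worst case in the robust portfolio problem of Neufeld and Nutz (2018) is a Lévy process. Cash management under drift ambiguity is treated by Archankul et al. (2025).

The closest work is Azze, D'Auria and Ferrari (2026), henceforth ADF, who introduced the ergodic problem with both drift and intensity ambiguity. Their verification theorem allows any integrable jump law. Their construction of a solution assumes downward jumps and rests on their Proposition 3: for a convex value function, the worst-case intensity is high below one threshold and low above it. With the drift threshold and the two barriers, this leaves four unknown boundaries, which their algorithm computes. They do not address the shape of the worst-case intensity for jumps of both signs, and we know of no result on it. One might expect that a few additional thresholds would suffice, at least approximately.

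We show that this expectation is false, in three ways.

1. Theorem 1 classifies the integrable jump laws. One threshold is always enough for one-sided and for centered laws. For each remaining law, a suitable drift and convex cost defeat any prescribed number of thresholds.
2. Theorem 2 shows that the required number of thresholds is unbounded for the quadratic cost as well, provided drift ambiguity is present. Two-point jump laws suffice.
3. Theorem 3 shows that restricting the adversary to $n$ thresholds can understate the robust value by an arbitrarily large factor, and can lead to a band that is worse than the robust one by an arbitrarily large factor. Here the running cost grows exponentially and the intervention costs are very unequal. The intensity ambiguity and the proportion of upward jumps can both be arbitrarily small.

In all these examples the value function is convex and a single band is optimal, so the complexity lies entirely with the adversary.

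Section 2 describes the model, and Section 3 collects the tools. Section 4 proves the first two theorems and Section 5 the third. Auxiliary proofs are in Appendix A.

## 2 Controlled dynamics and threshold distortions

We use the model of ADF with constant drift:
$$
dX_t=b\,dt+\sigma\,dB_t+d\widetilde Z_t+dU_t-dD_t .
$$
Here $\sigma>0$, and $U,D$ are nondecreasing adapted controls. Under the reference measure $\mathbb P^0$, $B$ is a Brownian motion and $\widetilde Z$ is an independent compensated compound Poisson process. Its rate is $r>0$, and its jumps are distributed as $Y\sim F$ with $\mathbb E|Y|<\infty$. We write
$$
p:=b-r\,\mathbb E[Y]
$$
for the drift between jumps. Choosing $p$ is equivalent to choosing $b$.

Fix $\delta\ge0$ and $\varepsilon\in(0,1)$, and put $\lambda_\pm=r(1\pm\varepsilon)$. The set $\Lambda$ of distortions consists of pairs of Borel functions $\kappa:\mathbb R\to[-\delta,\delta]$ and $\lambda:\mathbb R\to[\lambda_-,\lambda_+]$. Under the corresponding Girsanov measure $\mathbb P^{\kappa,\lambda}$, the uncontrolled generator is
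$$
\mathbb L^{\kappa,\lambda}\varphi=\tfrac12\sigma^2\varphi''+(p+\sigma\kappa)\varphi'+\lambda\Psi\varphi,
\qquad
\Psi\varphi(x)=\mathbb E[\varphi(x+Y)]-\varphi(x).
$$

The following assumption is in force throughout. After a translation of the state, it implies Assumption 3 of ADF.

**Assumption 1 (Running cost).** The function $c:\mathbb R\to[0,\infty)$ is $C^2$, $c''>0$, and $c(x)/|x|\to\infty$ as $|x|\to\infty$.

For $c_U,c_D>0$, the long-run cost and the robust value are
$$
J(U,D;\kappa,\lambda)=\limsup_{t\to\infty}\frac1t\,\mathbb E^{\kappa,\lambda}\Big[\int_0^tc(X_s)\,ds+c_UU_t+c_DD_t\Big],
\qquad
\gamma=\inf_{(U,D)}\sup_{\Lambda}J .
$$
The infimum runs over controls with $\mathbb E^{\kappa,\lambda}|X_t|=o(t)$ for every distortion. None of our bounds depends on the initial state, so we suppress it.

A *band* is an interval $I=[x_1,x_2]$ with $x_1<x_2$, and $J(I;\kappa,\lambda)$ is the cost of Skorokhod reflection in $I$. Let $\Lambda_n$ be the set of distortions in which $\lambda$ is a step function with at most $n$ discontinuities, called *thresholds*. The values of $\lambda$ need not be extreme, and $\kappa$ is unrestricted. Changing $\lambda$ at finitely many points has no effect, so we take it right-continuous. Define
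$$
\mathcal J(I)=\sup_{\Lambda}J(I;\kappa,\lambda),\qquad
\mathcal J_n(I)=\sup_{\Lambda_n}J(I;\kappa,\lambda),\qquad
\gamma_n=\inf_I\mathcal J_n(I).
$$

We shall see that $\gamma_0\le\gamma_1\le\dots\le\gamma$, and we say that *$n$ thresholds suffice* if $\gamma_n=\gamma$. Admitting general controls in the definition of $\gamma_n$, or exchanging the infimum and the supremum, can only lower it. In particular, if $\gamma_n<\gamma$, then no distortion in $\Lambda_n$ is least favorable.

## 3 The free-boundary problem and comparison results

### 3.1 Bounding the cost of a band

For a function $\varphi$ on a band $I=[x_1,x_2]$, let $\widehat\varphi$ be its continuous extension with slope $-c_U$ to the left of $I$ and slope $c_D$ to the right.

**Lemma 1 (Comparison).** *Let $(\kappa,\lambda)\in\Lambda$ and $\ell\in\mathbb R$.*

*(i) Let $\varphi\in C^1(\mathbb R)$ have a bounded Lipschitz derivative, with $\varphi'\ge-c_U$ on $(-\infty,x_1]$ and $\varphi'\le c_D$ on $[x_2,\infty)$. If $\mathbb L^{\kappa,\lambda}\varphi+c\ge\ell$ a.e. on $I$, then $J(I;\kappa,\lambda)\ge\ell$.*

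*(ii) Let $\varphi\in C^2(I)$ satisfy $\varphi'(x_1)\le-c_U$ and $\varphi'(x_2)\ge c_D$. If $\mathbb L^{\kappa,\lambda}\widehat\varphi+c\le\ell$ on $(x_1,x_2)$, then $J(I;\kappa,\lambda)\le\ell$.*

This is the usual verification argument; the proof is in Appendix A.

### 3.2 Sign changes and thresholds

Maximizing the generator over the distortions gives
$$
\mathbb L^*V=\tfrac12\sigma^2V''+pV'+\sigma\delta|V'|+r\Psi V+\varepsilon r|\Psi V| .
$$
A maximizer is $\kappa^*=\delta\operatorname{sign}V'$, with $\lambda^*=\lambda_+$ where $\Psi V\ge0$ and $\lambda^*=\lambda_-$ elsewhere. The free-boundary problem of ADF asks for $V\in C^2(\mathbb R)$, a constant $\gamma$ and a band $I^*=[\underline x,\overline x]$ such that
$$
\begin{cases}
\mathbb L^*V+c\ge\gamma\ \text{ on }\mathbb R,\quad\text{with equality on }I^*,\\
-c_U\le V'\le c_D,\qquad V'=-c_U\ \text{ on }(-\infty,\underline x],\qquad V'=c_D\ \text{ on }[\overline x,\infty).
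\end{cases}
\tag{3.1}
$$
By Theorem 1 of ADF, the constant in any solution of (3.1) is the robust value. Our examples require a solution when the jumps have both signs.

**Lemma 2.** *Problem (3.1) has a solution with $V$ convex.*

Appendix A proves this by a Markov chain approximation, a method used for singular control by Kushner and Martins (1991). From now on $V$ denotes a convex solution and $H=V'$.

Applying Lemma 1 to $V$ gives $\mathcal J(I^*)\le\gamma$, and $J(I;\kappa^*,\lambda^*)\ge\gamma$ for every band $I$. Hence
$$
\gamma=\min_I\mathcal J(I),\qquad\text{and}\qquad \gamma_n=\gamma\ \text{ whenever }(\kappa^*,\lambda^*)\in\Lambda_n .
\tag{3.2}
$$
The next lemma is a converse to the second statement. Its proof is also in Appendix A.

**Lemma 3 (Sign changes force thresholds).** *Suppose that $\Psi V$ takes nonzero values of alternating sign at points $y_0<\dots<y_{n+1}$ of $(\underline x,\overline x)$. Then $\gamma_n\le\mathcal J_n(I^*)<\gamma$.*

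## 4 The number of intensity thresholds: The case of two-sided jumps

### 4.1 Classification of the jump laws

**Theorem 1 (Jump laws with a threshold structure).** *Fix $\sigma,r,c_U,c_D>0$, $\delta\ge0$, $\varepsilon\in(0,1)$, and a jump law with finite mean.*

*(a) If $Y\le0$ a.s., or $Y\ge0$ a.s., or $\mathbb E[Y]=0$, then $\gamma_1=\gamma$ for every drift $b$ and every cost satisfying Assumption 1.*

*(b) In every other case, for each $n$ there are a drift $b$ and a $C^\infty$ cost satisfying Assumption 1 such that $\gamma_n<\gamma$.*

*Proof.* For (a), convexity of $V$ makes $\Psi V$ nonincreasing if $Y\le0$ and nondecreasing if $Y\ge0$. This is the argument of Proposition 3 of ADF. If $\mathbb E[Y]=0$, Jensen's inequality gives $\Psi V\ge0$. In each case (3.2) applies.

For (b), the reflection $x\mapsto-x$ allows us to assume $\mathbb E[Y]<0$ and $\mathbb P(Y>0)>0$. Put
$$
k(y)=\begin{cases}\mathbb P(Y>y),&y\ge0,\\-\mathbb P(Y\le y),&y<0,\end{cases}
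\qquad
\mathbb Kw(x)=\int_{\mathbb R}w(x+y)k(y)\,dy .
$$
Then $|k|\le1$, $k$ is integrable, $\int k=\mathbb E[Y]$, and $\Psi\varphi=\mathbb K\varphi'$ for Lipschitz $\varphi$. We construct a marginal value whose image under $\mathbb K$ oscillates, and then realize it as a limit of solutions of (3.1).

**Step 1. An increasing function annihilated by $\mathbb K$ on a half-line.**

Let $M$ be the all-time maximum of the random walk started at $0$ with steps distributed as $Y$. It is finite a.s. and has unbounded support. With $Y$ independent of $M$, Lindley's identity says that $M$ and $(Y+M)^+$ have the same law (see Asmussen, 2003).

Choose a smooth $\phi$ with $\phi$ and $\phi'$ bounded, $\phi=0$ on $(-\infty,0]$ and $\phi'>0$ on $(0,\infty)$. Set $w_0(x)=\mathbb E[\phi(x+M)]$. This function is bounded, Lipschitz and $C^1$, with $w_0'>0$ everywhere and $w_0(-\infty)=0$.

For $x\le0$ we have $\phi(x+(Y+M)^+)=\phi(x+Y+M)$, so $\Psi w_0(x)=0$. Since $(\mathbb Kw_0)'=\Psi w_0$ and $\mathbb Kw_0(-\infty)=0$, it follows that
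$$
\mathbb Kw_0=0\quad\text{on }(-\infty,0].
$$

**Step 2. An oscillating perturbation.**

Choose $a>0$ with $\mathbb P(|Y|>a)>0$, and points $-a<y_0<\dots<y_{n+1}<0$. Take $v\in C_c^\infty((-a,0))$ with $|v|\le1$ and $v(y_j)=(-1)^{j+1}$. Then
$$
(-1)^j\Psi v(y_j)\ge\mathbb P(|Y|>a)>0 .
$$
Fix $t>0$ so small that $w_0+tv''$ is increasing. For $\eta>0$, the function $w=w_0+tv''+\eta$ is bounded, increasing and at least $\eta$. By Step 1,
$$
g(x):=t\Psi v(0)+\int_0^x\mathbb Kw(y)\,dy=t\Psi v(x)+\eta\,\mathbb E[Y]\,x,\qquad x\in[-a,0].
$$
Fix $\eta$ so small that $(-1)^jg(y_j)>0$ for all $j$.

**Step 3. Matching the intervention costs.**

For $N>0$ and $h\in[-Nc_U/2,\,Nc_D/2]$, define $A_1,A_2>0$ by
$$
\int_{-A_1}^0w=Nc_U+h,\qquad\int_0^{A_2}w=Nc_D-h .
$$
The function $H_{N,h}(x)=h+\int_0^xw\,\mathbf 1_{[-A_1,A_2]}$ increases from $-Nc_U$ to $Nc_D$, and
$$
|H_{N,h}(y)-h|\le\min\{\|w\|_\infty|y|,\ N(c_U+c_D)\}.
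$$
By dominated convergence, $\mathbb KH_{N,h}(0)=h\,\mathbb E[Y]+o(N)$ uniformly in $h$. This quantity is continuous in $h$. For large $N$, the intermediate value theorem therefore gives an $h$ with $\mathbb KH_{N,h}(0)=g(0)$.

As $N\to\infty$, both $A_1$ and $A_2$ tend to infinity. Thus $(\mathbb KH_{N,h})'=\mathbb K(w\mathbf 1_{[-A_1,A_2]})$ converges to $\mathbb Kw$ uniformly on $[-a,0]$, and $\mathbb KH_{N,h}\to g$ there.

Fix a large $N$. Put $L=A_1+A_2$ and $\widetilde H(x)=H_{N,h}(x-A_1)/N$, and replace each $y_j$ by $y_j+A_1\in(0,L)$. The function $\widetilde H$ equals $-c_U$ on $(-\infty,0]$ and $c_D$ on $[L,\infty)$. It is convex and strictly increasing on $[0,L]$, and $(-1)^j\mathbb K\widetilde H(y_j)>0$.

**Step 4. The running cost.**

Extend $\widetilde H+c_U$ from $(-\infty,L]$ to $\mathbb R$ along its left tangent at $L$. The result is convex. Convolve it with a smooth probability density supported in $[0,\xi]$ and add $\xi x^2$. This gives a smooth cost $c_0$ that satisfies Assumption 1 and has $c_0(0)=0$.

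Let $L_0$ be the positive root of $c_0=c_U+c_D$, and put
$$
H_0(x)=\min\{c_D,\ c_0(x^+)-c_U\}.
$$
As $\xi\to0$, we have $L_0\to L$ and $\|H_0-\widetilde H\|_{L^1}\to0$. Since $|k|\le1$, we can fix $\xi$ so that $y_j\in(0,L_0)$ and $(-1)^j\mathbb KH_0(y_j)>0$ for all $j$.

**Step 5. A large negative drift.**

Take $p=-P$ and $c=Pc_0$, and let $P\to\infty$. Dividing (3.1) by $P$ gives
$$
\frac{\sigma^2}{2P}H'-H+c_0+O(1/P)\ge\frac\gamma P,
\tag{4.1}
$$
with equality on the band. The error is uniform in $x$, because $H$ takes values in $[-c_U,c_D]$. Recall also that $H'\ge0$ and $\int H'=c_U+c_D$.

Averaging (4.1) over an arbitrarily short fixed interval around $0$ gives $\limsup\gamma/P\le c_U$. At the barriers $H'=0$, so
$$
\gamma/P=c_U+c_0(\underline x)+O(1/P)=-c_D+c_0(\overline x)+O(1/P).
$$
Hence $\gamma/P\to c_U$, $\underline x\to0$ and $\overline x\to L_0$. The equality in (4.1) now yields $\|H-H_0\|_{L^1}\to0$.

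Consequently $\Psi V=\mathbb KH\to\mathbb KH_0$ uniformly, and Lemma 3 applies for large $P$. ∎

### 4.2 The case of a quadratic running cost

Theorem 1 adapts the cost to the jump law. We now fix the cost used in the computations of ADF and choose the dynamics.

**Theorem 2 (Quadratic cost).** *Let $c(x)=x^2$, and fix $\delta>0$, $\varepsilon\in(0,1)$ and $c_U,c_D>0$. For every $n$ there are $b,\sigma,r$ and a jump law with one negative and one positive atom such that $\gamma_n<\gamma$.*

In the construction, small upward jumps cancel the drift when the intensity is high. The switch of the worst-case drift then creates a near-discontinuity in $H$, and the downward jumps reproduce it at regular intervals.

*Proof.* We may assume $n\ge2$. Put
$$
\eta=\frac1{4n},\qquad R=1-\eta,\qquad s=\frac1\eta,\qquad\rho=\frac{1-\varepsilon}{1+\varepsilon}.
$$
We first use the intervention costs $\bar c_U=Nc_U$ and $\bar c_D=Nc_D$, with $N$ large, and a different drift radius. Step 5 restores the prescribed values.

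**Step 1. A limiting equation.**

For $h\in(0,1)$, take $\sigma^2=h$, drift radius $s/\sigma$, and
$$
p=-R-s,\qquad \lambda_+=1+\frac Rh,\qquad
\mathbb P(Y=-1)=\frac h{h+R},\qquad\mathbb P(Y=h)=\frac R{h+R}.
$$
Let $V_h$ be a convex solution of (3.1) with $V_h(0)=0$ and value $\gamma^h$. Write $\Delta V(x)=V(x)-V(x-1)$, and set
$$
Q_h(x)=\frac{V_h(x+h)-V_h(x)}h,\qquad g_h=\lambda_+\Psi V_h=RQ_h-\Delta V_h .
$$
With $z^-=\max\{-z,0\}$, problem (3.1) reads
$$
\tfrac h2V_h''+R(Q_h-V_h')-\Delta V_h+2s(V_h')^-+(1-\rho)g_h^-+x^2\ge\gamma^h,
\tag{4.2}
$$
with equality on the band.

Apart from $\frac h2V_h''$ and $x^2$, the terms on the left are bounded uniformly in $x$ and $h$. Averaging over $[0,1]$ bounds $\gamma^h$ from above. The equalities at the barriers, where $V_h''=0$, then bound $\gamma^h$ from below and confine both barriers to a compact set.

Along a sequence $h\to0$, the values and barriers therefore converge to some $\gamma,\underline x,\overline x$, and $V_h$ converges locally uniformly to a convex function $V$. Let $H$ be its **left** derivative. By convexity, $V_h'$ and $Q_h$ converge to $H$ at every point where $V$ is differentiable. Also $hV_h''\to0$ in $L^1$. Thus
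$$
\psi(x):=\Delta V(x)-x^2+\gamma\le2sH^-(x)+(1-\rho)g^-(x),
\qquad g:=RH-\Delta V .
\tag{4.3}
$$
This holds a.e., with equality a.e. between the barriers. By left-continuity it holds everywhere, with equality on $(\underline x,\overline x]$.

**Step 2. Location of the band and of the drift threshold.**

Where $H\le0$, convexity gives $g\ge(R-1)H\ge0$. Where $H>0$, we have $g\ge-\Delta V$. Hence $g^-\le(\Delta V)^+$ everywhere, and (4.3) implies
$$
\min\{\Delta V,\rho\Delta V\}\le x^2-\gamma+2sH^- .
\tag{4.4}
$$
At $x=0$ this gives $\gamma\le(1+2s)\bar c_U$. The equality in (4.2) at the lower barrier gives $\gamma\ge(1+2s)\bar c_U+\underline x^2$ in the limit. Using (4.4) also at $\overline x+1$, we obtain
$$
\underline x=0,\qquad\gamma=(1+2s)\bar c_U,\qquad\overline x\ge\sqrt{\gamma+\rho\bar c_D}-1 .
$$

Let $t=\sup\{x:H(x)\le0\}\in[0,\overline x]$. Letting $x\downarrow t$ in (4.4) gives $t^2\ge2s\bar c_U>0$. Since $H(t)\le0$, the equality in (4.3) at $t$ gives $t^2-\gamma=\Delta V(t)+2sH(t)\le0$. We can therefore choose $N$, in terms of $n,\varepsilon,c_U,c_D$ only, so that
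$$
\eta t\ge1,\qquad t^2\le\gamma,\qquad t+n<\overline x .
\tag{4.5}
$$

**Step 3. The value of $g$ at the drift threshold.**

On $(0,t]$ we have $\psi=-2sH$. On $(t,\overline x]$ we have $0\le\psi=(1-\rho)g^-\le(\Delta V)^+$. Since $\psi$ and $\Delta V$ are continuous and $\Delta V(t)\le0$, it follows that $\psi(t)=H(t)=0$.

The function $\Delta V$ is nondecreasing, so for $x\in[t-1,t]$,
$$
-2sH(x)=\psi(x)-\psi(t)\le t^2-x^2\le2t(t-x).
$$
Integrating gives
$$
g(t)=-\int_{t-1}^tH\le\frac t{2s}=\frac{\eta t}2 .
\tag{4.6}
$$

**Step 4. Both signs occur in each of $n$ unit intervals.**

Define $\Phi=RH-x^2+\gamma=g+\psi$. On $[t,\overline x]$ it equals $g+(1-\rho)g^-$, so it has the sign of $g$.

We show by induction that $\Phi(t+j)<0$ for $1\le j\le n$. Let $x=t+j$. By (4.6) or the induction hypothesis, $\Phi(x-1)\le\eta t/2$. Suppose that $\Phi(x)\ge0$. Then $\psi(x)=0$, and since $\psi\ge0$ nearby, its left derivative satisfies
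$$
H(x)-H(x-1)-2x\le0 .
$$
It follows that
$$
\Phi(x)\le\Phi(x-1)+2Rx-2x+1\le\frac{\eta t}2-2\eta t+1<0,
$$
which is a contradiction.

On the other hand, $\Delta V(x)\ge x^2-\gamma$, and (4.5) gives $x^2-\gamma\le2nx$. Therefore
$$
\int_{x-1}^x\Phi=R\,\Delta V(x)-x^2+x-\tfrac13+\gamma
\ge x-\tfrac13-\eta(x^2-\gamma)\ge\frac x2-\frac13>0 .
$$

Thus $g$ is positive somewhere in $(t+j-1,t+j)$ and negative at $t+j$. By left-continuity, $g$ has alternating signs at $2n\ge n+2$ points of $(0,\overline x)$ at which $V$ is differentiable. For small $h$ in our sequence, these points lie inside the band of $V_h$, and $g_h$ has the same signs there. Fix such an $h$.

**Step 5. Rescaling.**

For $\alpha>0$, set $\widetilde V(x)=(\alpha/N)V_h(x/\alpha)$. Direct substitution shows that $\widetilde V$ solves (3.1) with cost $x^2$, intervention costs $c_U,c_D$, value $\alpha^2\gamma^h$, and parameters
$$
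\widetilde Y=\alpha Y,\quad\widetilde r=N\alpha r,\quad\widetilde p=N\alpha^2p,\quad\widetilde\sigma^2=N\alpha^3h,\quad\widetilde\delta=s\sqrt{N\alpha/h}.
$$
Choose $\alpha$ so that $\widetilde\delta=\delta$. The sign changes are preserved, and Lemma 3 completes the proof. ∎

## 5 The cost of restricting the number of thresholds

Theorems 1 and 2 leave open the possibility that threshold distortions always give a good approximation. The next result rules out any universal constant-factor guarantee, both for the value and for the band.

**Theorem 3 (Unbounded loss).** *Fix $\varepsilon\in(0,1)$, $\delta\ge0$, $n\ge0$ and $K>1$. There are $b,\sigma,r,c_U,c_D$, a real-analytic cost satisfying Assumption 1, and a jump law on $\{-1,1\}$ with $\mathbb P(Y=1)\le1/K$, such that:*

*(i) $\gamma\ge K\gamma_n>0$;*

*(ii) every band $I$ with $\mathcal J_n(I)\le K\gamma_n$ satisfies $\mathcal J(I)\ge K\gamma$.*

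The expected running cost in our example comes from rare upward excursions. After the classical exponential change of measure (see Asmussen, 2003), such an excursion looks like a process with a small drift $d$ and jumps $+1$ at rate $\lambda$.

Modulo $1+d$, each jump moves this process backward by $d$, so its phase has mean velocity $d(1-\lambda)$. An intensity that alternates periodically between $1-\varepsilon$ and $1+\varepsilon$ can hold the phase in a window of width of order $d/\varepsilon$. Under a constant intensity the phase spreads out uniformly. We place the cost in that window.

*Proof.* The parameters are chosen in the order $\eta$, then $d$ and $f_0$, then $T$, and finally $\beta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\beta\to\infty$ with the others fixed, and are uniform over the distortions considered.

**Step 1. The instance.**

Define $\eta$ by $\sqrt\eta=(1-\varepsilon)/(1440K^2)$. For $d\in(0,1)$, put
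$$
\omega=\frac{2\pi}{1+d},\qquad m=\frac1{(\omega d)^2},\qquad
f_*(x)=\Big(4-\frac{\varepsilon|\sin\omega x|}{\omega d}\Big)^+ .
$$
The mean of $f_*$ over a period tends to zero with $d$. Fix $d$ so that it is at most $\eta$. Choose a real trigonometric polynomial $f_0$ of period $1+d$ with
$$
f_*+\eta\le f_0\le f_*+2\eta .
$$
Its mean $\bar f$ is at most $3\eta$. With $C_0=200(1+m)$ and $T\ge2$, set
$$
f(x)=f_0(x)+C_0e^{x-T},\qquad c(x)=e^{\beta x}f(x)+\beta e^{-\beta x}.
$$
Since $f_0\ge\eta$ and its derivatives are bounded, $c$ satisfies Assumption 1 for large $\beta$. Its minimum is positive, so $\gamma_n>0$. The remaining parameters are
$$
r=1,\qquad \mathbb P(Y=1)=q:=\frac1{1+e^\beta},\qquad\sigma^2=\frac{2d}\beta,\qquad p=-d-\sigma\delta,
$$
$$
c_U=1,\qquad c_D=\tfrac12\beta e^{\beta(T+2)} .
$$

Define $\mathbb A^\lambda u(x)=du'(x)+\lambda(x)\big(u(x+1)-u(x)\big)$. Using $qe^\beta=1-q$, we compute
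$$
e^{-\beta x}\,\mathbb L^{\delta,\lambda}(e^{\beta\,\cdot}u)(x)
=\mathbb A^\lambda u(x)+\frac d\beta u''(x)+\lambda(x)q\big(u(x-1)-u(x+1)\big).
\tag{5.1}
$$
For $s>0$, write $x_s=-(\log s)/\beta$, so that $e^{-\beta x_s}=s$. We use only finitely many values of $s$, none depending on $\beta$. In particular $x_s\to0$.

**Step 2. A lower bound from a periodic intensity.**

We show that, for fixed $s$ and large $\beta$,
$$
\mathcal J([x_1,x_2])\ge\frac{\beta dT}{2s}\qquad\text{whenever }x_1\ge x_s .
\tag{5.2}
$$
Let
$$
\lambda^\circ(x)=1+\varepsilon\operatorname{sign}(\sin\omega x),\qquad u(x)=T+2-x+m(1+\cos\omega x).
$$
Because $\omega=2\pi-\omega d$, Taylor's formula gives
$$
\cos\omega(x+1)\ge\cos\omega x+\omega d\sin\omega x-\tfrac12(\omega d)^2 .
$$
Since $d\le1$ and $\lambda^\circ\le2$, it follows that
$$
\mathbb A^{\lambda^\circ}u\ge-4+\frac{\varepsilon|\sin\omega x|}{\omega d}\ge\eta-f_0 .
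\tag{5.3}
$$

On $(-\infty,T+1]$ we have $u\ge1$, and $u',u''$ are bounded. For large $\beta$, the function $G(x)=e^{\beta x}u(x)$ is therefore increasing and convex there, and $a:=G'(x_s)\ge\beta T/s$. Define $\varphi=0$ on $(-\infty,x_s]$ and
$$
\varphi(x)=\int_{x_s}^x\theta(y)\big(G'(y)-a\big)\,dy\quad(x\ge x_s),
\qquad\theta(y)=\min\{1,(T+1-y)^+\}.
$$
Its derivative is Lipschitz, and $0\le\varphi'\le G'(T+1)\le c_D$ for large $\beta$. We consider two ranges.

▷ *$x_s<x\le T-1$.* Here $\varphi'=G'-a$, and
$$
\varphi(x+1)-\varphi(x)=G(x+1)-G(x)-a,\qquad
\varphi(x-1)-\varphi(x)\ge G(x-1)-G(x).
$$
When $x-1<x_s$, the second relation uses $G(x-1)\le G(x_s)$. By (5.1) and (5.3),
$$
\mathbb L^{\delta,\lambda^\circ}\varphi+c\ge e^{\beta x}\big(\eta-o(1)\big)+a(d-2q)\ge\frac{\beta dT}{2s}.
$$

▷ *$x>T-1$.* The differential part of $\mathbb L^{\delta,\lambda^\circ}\varphi$ vanishes for $x>T+1$. On $(T-1,T+1)$ it equals, a.e.,
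$$
\theta\Big[e^{\beta x}\Big(du'+\frac d\beta u''\Big)+da\Big]+\frac d\beta\theta'(G'-a)
\ge-e^{\beta x}\big(u+2|u'|+|u''|\big).
$$
The jump part is at least $-2\varphi(x)\ge-2G(\min\{x,T+1\})$. On $[T-1,T+1]$ we have $u\le3+2m$, $|u'|\le1+2\pi m$ and $|u''|\le4\pi^2m$. Hence
$$
\mathbb L^{\delta,\lambda^\circ}\varphi+c\ge e^{\beta x}\big(C_0/e-60(1+m)\big)\ge e^\beta\ge\frac{\beta dT}{2s}.
$$

Lemma 1(i) now proves (5.2).

**Step 3. A lower bound for bands that start too low.**

We show that, for large $\beta$,
$$
\mathcal J_0([x_1,x_2])\ge\frac{\beta s}6\qquad\text{whenever }x_1\le x_s .
\tag{5.4}
$$
Use the constant distortion $(\delta,1)$ and a function with
$$
\varphi'(x)=-a\min\{1,\beta(x-x_1)^+\},\qquad a=\frac{\beta s}{2ed}.
$$
It is nonincreasing and $a$-Lipschitz, so $\Psi\varphi\ge-qa$. On $(x_1,x_1+1/\beta)$ the differential part of the generator is at least $-da$, while $c\ge\beta s/e=2da$. To the right of this interval the differential part equals $da$.

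Thus $\mathbb L^{\delta,1}\varphi+c\ge(d-q)a\ge\beta s/6$ a.e. on the band, and Lemma 1(i) applies.

**Step 4. An upper bound.**

Consider a class of intensities $\lambda$ and a number $M$. Suppose that each $\lambda$ in the class has a function $v$ with
$$
1\le v\le M-1\ \text{ on }[-2,T+3],\qquad
\mathbb A^\lambda v+f\le-\eta\ \text{ on }[-1,T+2].
\tag{5.5}
$$
Suppose also that $M$ and these functions do not depend on $\beta$, and that the functions are uniformly bounded in $C^2([-2,T+3])$. We show that, with $s=\sqrt{dM}$ and $\beta$ large,
$$
J([x_s,T+2];\kappa,\lambda)\le4\beta\sqrt{dM}
\tag{5.6}
$$
for all $\lambda$ in the class and all $\kappa$.

For large $\beta$, the function $G=e^{\beta x}v$ is increasing and convex on $[-2,T+3]$. On the band put $\varphi=G+e^{-\beta x}/d$. Then
$$
\varphi'(x_s)=\frac\beta s\big(v(x_s)-M\big)+O(1)\le-c_U,
\qquad
G'(T+2)\ge\varphi'(T+2)\ge c_D .
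$$

Moreover, $\widehat\varphi\le G+O(1)$ on $[x_s-1,T+3]$. On the band this holds because $e^{-\beta x}\le s$. To the left it holds because $\varphi(x_s)=O(1)$ and $c_U=1$, and to the right it follows from the convexity of $G$. Since $\varphi\ge G$ on the band, we get $\Psi\widehat\varphi\le\Psi G+O(1)$ there.

The differential part of $\mathbb L^{\delta,\lambda}$ sends $e^{-\beta x}/d$ to $2\beta e^{-\beta x}$. Since $\varphi'\ge-\beta s/d$, replacing $\delta$ by $\kappa$ adds at most $2\sigma\delta\beta s/d=O(\sqrt\beta)$. By (5.1) and (5.5), inside the band,
$$
\mathbb L^{\kappa,\lambda}\widehat\varphi+c\le e^{\beta x}\big(-\eta+o(1)\big)+3\beta e^{-\beta x}+O(\sqrt\beta)\le4\beta s .
$$
Lemma 1(ii) proves (5.6).

**Step 5. Construction of the functions $v$.**

For the class of all intensities, take
$$
v(x)=1+\int_x^{T+3}\Big[\frac7{1-\varepsilon}+\frac{C_0}de^{y-T}\Big]dy .
$$
The jump term of $\mathbb A^\lambda v$ is at most $-7$, and its drift term is at most $-C_0e^{x-T}$. As $f_0+\eta\le7$, condition (5.5) holds for large $T$ with
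$$
M=\frac{8T}{1-\varepsilon}.
\tag{5.7}
$$

For intensities with at most $n$ thresholds, we can replace the maximum of $f_0$ by its mean. For a constant $\nu\in[1-\varepsilon,1+\varepsilon]$, the operator $\mathbb A^\nu$ multiplies $e^{ij\omega x}$ by
$$
ij\omega d+\nu(e^{ij\omega}-1).
$$
This is nonzero for every integer $j\ne0$: if its real part vanishes, then $e^{ij\omega}=1$ and its imaginary part is $j\omega d$. Hence there is a real trigonometric polynomial $\chi_\nu$ with
$$
\mathbb A^\nu\chi_\nu=\bar f-f_0 .
$$
By compactness, the $C^2$ norms of the $\chi_\nu$ can be bounded uniformly in $\nu$.

Let $\lambda$ have thresholds $z_i$, at most $n$ in number. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Set
$$
\chi(x)=\chi_{\lambda(x)}(x)\prod_i\big(1-\zeta(x-z_i)\big).
$$
This function is smooth, with $C^2$ norm at most a constant $C_1$. If $x$ is at distance at least $2$ from every $z_i$, then $\mathbb A^\lambda\chi(x)+f_0(x)=\bar f$. Thus, everywhere,
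$$
\mathbb A^\lambda\chi(x)+f_0(x)\le\bar f+C_2\sum_i\zeta\Big(\frac{x-z_i}4\Big).
$$
The constants $C_1,C_2$ depend on $n,\varepsilon,d,f_0$, but not on $\lambda,T,\beta$. Define
$$
v(x)=1+C_1+\chi(x)+\int_x^{T+3}\Big[\frac{4\eta}{1-\varepsilon}+\frac{C_0}de^{y-T}+\frac{C_2}d\sum_i\zeta\Big(\frac{y-z_i}4\Big)\Big]dy .
$$
Treating the integral as before gives $\mathbb A^\lambda v+f\le\bar f-4\eta\le-\eta$. On $[-2,T+3]$, the function $v$ is at least $1$ and exceeds $4\eta T/(1-\varepsilon)$ by at most a constant independent of $T$ and $\lambda$. So (5.5) holds for large $T$ with
$$
M=\frac{5\eta T}{1-\varepsilon}.
\tag{5.8}
$$
Fix $T$ so that both (5.7) and (5.8) are valid.

**Step 6. Conclusion.**

Let $Q=\beta\sqrt{dT}$, with $\beta$ so large that the preceding estimates hold and $q\le1/K$. From (5.6)–(5.8),
$$
\gamma_n\le9\sqrt{\frac\eta{1-\varepsilon}}\,Q,\qquad\gamma\le\frac{12\,Q}{\sqrt{1-\varepsilon}} .
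$$
Taking $s=\sqrt{dT}$ in (5.2) and (5.4) shows that every band has $\mathcal J(I)\ge Q/6$. By (3.2),
$$
\frac\gamma{\gamma_n}\ge\frac1{54}\sqrt{\frac{1-\varepsilon}\eta}\ge K,
$$
which is (i).

For (ii), take $s=60K\sqrt{\eta dT/(1-\varepsilon)}$, so that $\beta s/6>K\gamma_n$. By (5.4), any band with $\mathcal J_n(I)\le K\gamma_n$ has its lower barrier above $x_s$. Then (5.2) gives
$$
\mathcal J(I)\ge\frac Q{120K}\sqrt{\frac{1-\varepsilon}\eta}\ge\frac{1-\varepsilon}{1440K\sqrt\eta}\,\gamma=K\gamma .\qquad∎
$$

**Remark 1.** The negative drift between jumps is essential here. If $\mathbb E[Y]<0$ and $p+\sigma\delta\ge0$, then $\gamma_1\ge\frac{1-\varepsilon}{1+\varepsilon}\gamma$.

To see this, use $\kappa^*$ with $\lambda=\lambda_+$ on $\{H\le0\}$ and $\lambda=\lambda_-$ on $\{H>0\}$. Since $\Psi V\ge H\,\mathbb E[Y]$, this intensity can fail to be a maximizer only where $H>0$ and $\Psi V>0$. There every term of $\mathbb L^*V+c$ is nonnegative, so the sum retains at least a fraction $\lambda_-/\lambda_+$ of its value. Lemma 1(i) gives the claim.

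## 6 Concluding remarks

As a statement about all drifts and convex costs, the single intensity threshold of ADF extends to upward jumps and to centered jumps, and to no other jump law. Allowing a fixed larger number of thresholds does not enlarge this class. For two-sided jumps it does not even guarantee a constant-factor approximation. A numerical method for such models should therefore recover the worst-case intensity from the sign of $\Psi V$ across the whole band, without fixing the number of switches in advance.

Two questions remain open. Theorem 2 uses $\delta>0$, and we do not know whether one threshold suffices for the quadratic cost under intensity ambiguity alone. Theorem 3 uses a very large ratio $c_D/c_U$, and we have not determined how large $\gamma/\gamma_n$ can be when the two intervention costs are comparable.

## A Some Proofs

### A.1 Proof of Lemma 1

Let $X$ be reflected in $I$, and let $U^c,D^c$ be the continuous parts of the controls. At a jump of size $y$,
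$$
\varphi(X_t)-\varphi(X_{t-})+c_U(U_t-U_{t-})+c_D(D_t-D_{t-})=\widehat\varphi(X_{t-}+y)-\widehat\varphi(X_{t-}).
$$
Since $\sigma>0$, the occupation measure of $X$ is absolutely continuous. Itô's formula for functions with absolutely continuous derivative (Protter, 2005, Theorem IV.71) gives, under $\mathbb P^{\kappa,\lambda}$,
$$
\begin{aligned}
\mathbb E\Big[\int_0^tc(X_s)\,ds+c_UU_t+c_DD_t\Big]
={}&\mathbb E\int_0^t(\mathbb L^{\kappa,\lambda}\widehat\varphi+c)(X_s)\,ds\\
&+\big(\varphi'(x_1)+c_U\big)\mathbb E[U_t^c]+\big(c_D-\varphi'(x_2)\big)\mathbb E[D_t^c]+O(1),
\end{aligned}
\tag{A.1}
$$
where the remainder is bounded in $t$.

The stochastic integrals are martingales because $\widehat\varphi$ is Lipschitz, $\lambda$ is bounded and $\mathbb E|Y|<\infty$. The controls are integrable: their jumps after time $0$ are dominated by the sizes of the shocks, and Itô's formula for $(x-\frac{x_1+x_2}2)^2$ bounds their continuous parts.

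Part (ii) follows from (A.1). In part (i), the slope conditions give $\widehat\varphi\ge\varphi$ on $\mathbb R$, so $\Psi\widehat\varphi\ge\Psi\varphi$ on $I$, and (A.1) applies again. ∎

### A.2 Proof of Lemma 2

For a mesh $\xi>0$, let $\mathcal C$ be the set of convex functions $f$ with $f(0)=0$ that are affine between consecutive points of $\xi\mathbb Z$ and have slopes in $[-c_U,c_D]$. This set is convex and compact for pointwise convergence.

Let $\partial_\xi$ and $\partial_\xi^2$ be the centered first and second difference quotients. For constants $\kappa,\lambda$ in the admissible ranges, put
$$
\mathbb L_\xi^{\kappa,\lambda}f=\tfrac12\sigma^2\partial^2_\xi f+(p+\sigma\kappa)\partial_\xi f+\lambda\Psi f .
$$
Choose $\xi$ and $\tau>0$ with $\xi(|p|+\sigma\delta)\le\sigma^2$ and $\tau(\sigma^2/\xi^2+\lambda_+)\le1$. Then $f+\tau\mathbb L_\xi^{\kappa,\lambda}f$ is an average of translates of $f$. Therefore
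$$
h_f=f+\tau\Big(c+\max_{\kappa,\lambda}\mathbb L_\xi^{\kappa,\lambda}f\Big)
$$
is convex. It is also superlinear, uniformly in $f\in\mathcal C$. On the lattice define
$$
\mathcal Tf(x)=\min_{y\in\xi\mathbb Z}\big\{h_f(y)+c_U(y-x)^++c_D(x-y)^+\big\},
$$
and interpolate linearly.

Let $a_1\le a_2$ be lattice minimizers of $h_f(y)+c_Uy$ and $h_f(y)-c_Dy$, respectively. Then $\mathcal Tf=h_f$ at the lattice points of $[a_1,a_2]$, and $\mathcal Tf$ has slope $-c_U$ to the left of $a_1$ and slope $c_D$ to the right of $a_2$. Thus $f\mapsto\mathcal Tf-\mathcal Tf(0)$ maps $\mathcal C$ into itself. This map is continuous, because for each $x$ the minimum can be restricted to a finite set independent of $f$.

The Schauder–Tychonoff theorem gives $f\in\mathcal C$ and a constant $\gamma^\xi$ with $\mathcal Tf=f+\tau\gamma^\xi$. Hence, on the lattice,
$$
c+\max_{\kappa,\lambda}\mathbb L_\xi^{\kappa,\lambda}f\ge\gamma^\xi,
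\tag{A.2}
$$
with equality on $[a_1,a_2]$, while $\partial^2_\xi f=0$ at lattice points outside $[a_1,a_2]$.

The drift and jump terms in (A.2) are bounded independently of $\xi$. Since $\xi\sum_{x\in\xi\mathbb Z}\partial^2_\xi f(x)=c_U+c_D$, some lattice point of $[0,1]$ has $\partial_\xi^2f\le c_U+c_D$. This bounds $\gamma^\xi$ from above. The equality in (A.2) then bounds $\gamma^\xi$ from below, and bounds $a_1$, $a_2$ and $\partial_\xi^2f$.

Along a sequence $\xi\to0$, we therefore have $(\gamma^\xi,a_1,a_2)\to(\gamma,\underline x,\overline x)$. Also $f\to V$, $\partial_\xi f\to V'$ and $\Psi f\to\Psi V$ locally uniformly, where $V$ is convex and $V'$ is Lipschitz. The slope conditions in (3.1) hold, and they force $\underline x<\overline x$.

Consider the continuous function
$$
\Theta=\frac2{\sigma^2}\Big(\gamma-c-pV'-\sigma\delta|V'|-r\Psi V-\varepsilon r|\Psi V|\Big).
$$
Passing to the limit in (A.2) gives $V''=\Theta\ge0$ on $(\underline x,\overline x)$, and $V''=0\ge\Theta$ outside $[\underline x,\overline x]$. So $\Theta$ vanishes at both barriers. Hence $V\in C^2(\mathbb R)$ and (3.1) holds. ∎

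### A.3 Proof of Lemma 3

Choose $a>0$ and disjoint open intervals $E_j\subset I^*$, with $y_j\in E_j$, on which $|\Psi V|\ge a$. Let $(\kappa,\lambda)\in\Lambda_n$. If each $E_j$ contained a point with $(\lambda-r)\Psi V>0$, then $\lambda$ would have at least $n+1$ thresholds. Hence $(\lambda-r)\Psi V\le0$ throughout some $E_j$, and
$$
\mathbb L^{\kappa,\lambda}V+c\le\gamma-\varepsilon ra\,\mathbf 1_{E_j}\quad\text{on }I^* .
\tag{A.3}
$$

It remains to bound the time spent in $E_j$ from below, uniformly in the distortion. Under $\mathbb P^0$, a unit time interval contains no jump with probability $e^{-r}$. On that event $X$ is a doubly reflected Brownian motion with drift. There is therefore $m_0>0$ such that
$$
\mathbb P^0(X_{t+1}\in E_j\mid\mathcal F_t)\ge m_0\qquad\text{for all }t\text{ and }j .
$$

Let $\mathcal E$ be the Girsanov density accumulated over $(t,t+1]$. Its reciprocal is an exponential martingale multiplied by
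$$
\exp\int_t^{t+1}\Big(\kappa^2+\frac{(\lambda-r)^2}\lambda\Big)(X_s)\,ds .
$$
Thus $\mathbb E^0[\mathcal E^{-1}\mid\mathcal F_t]\le C:=\exp\big(\delta^2+r\varepsilon^2/(1-\varepsilon)\big)$. The Cauchy–Schwarz inequality gives
$$
\mathbb P^{\kappa,\lambda}(X_{t+1}\in E_j\mid\mathcal F_t)\ge m_0^2/C .
$$
Finally, apply (A.1) with $\varphi=V$, for which the boundary terms vanish. Together with (A.3), it yields $\mathcal J_n(I^*)\le\gamma-\varepsilon ram_0^2/C<\gamma$. ∎
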